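# Nonparametric testing via sorting times: a Darling–Erdős law for random bubble sort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random bubble sort compares adjacent entries of an array at random times. We allow each comparison to be wrong with a fixed probability below $1/2$, which turns the algorithm into the biased card shuffle. Its running time is well understood for the worst input. We determine it for $n$ iid observations from a continuous distribution. The time needed to sort them, to within $(\log n)^2$ places if comparisons can be wrong, is asymptotically half the worst-case time. Its fluctuations are given by a rank statistic, the largest of about $n$ standardized counts. Consequently the sorting time and the mixing time obey a Darling–Erdős law with a Gumbel limit. This yields a distribution-free test with no sorting level to tune. We also give a formula for the square root of the mixing time from an arbitrary input, with error $O(\sqrt{\log n})$. It implies cutoff whenever the largest displacement in the input is of larger order than $\log n$.

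## 1 Introduction

A test of randomness for real observations $X_1,\dots,X_n$ has to decide between

$$H_0:\ X_1,\dots,X_n\text{ are iid with a continuous distribution},\qquad H_1:\ \text{otherwise}.$$

The Kolmogorov–Smirnov (KS) statistic cannot see the order of the data. To repair this, Bisewski, Jansen and Nazarathy [4] proposed to stop bubble sort after $\beta n$ passes and to compare the running maximum of the array with a limiting curve. The power of their test depends strongly on the sorting level $\beta$. They ask what other sorting algorithms would give, suspecting that less efficient ones may do better. They also ask whether several sorting levels can be combined.

We take up these questions for a very inefficient algorithm, which compares adjacent entries in a random order and may make mistakes. Each adjacent pair is put in increasing order at rate $1$ and in decreasing order at rate $q\in[0,1)$. We call this *random bubble sort*. Instead of choosing a level, we record the first time $T_n$ at which the partially sorted sample is sorted, up to a small tolerance if $q>0$.

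A heuristic shows why $T_n$ is delicate. Split iid data at their $v$-quantile. The leftmost large value travels at speed $(1-q)v$ and has to cover a distance $vn$. It therefore arrives at time $n/(1-q)$, *whatever the value of $v$*. All splits tie to first order, and $T_n$ is the maximum of a long sequence of competing finishing times.

We show that the data decide this competition, and the randomness of the algorithm plays no role in the limit. Under $H_0$,

$$(1-q)T_n=n+\sqrt n\,H_n+O_{\mathbb P}\big(\sqrt n/\log\log n\big),$$

where $H_n$ is the maximum over $k$ of the standardized number of the $k$ smallest observations that occupy the last $k$ positions. Thus an algorithm that performs no arithmetic standardizes a family of counts and maximizes over it, as in higher criticism [11, 15]. It follows that $(1-q)T_n-n$ is close to $\sqrt{2n\log\log n}$ and has a Gumbel limit after centering and scaling. Along the way we estimate the mixing time from every individual input.

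For $q=0$ and the reversed input, random bubble sort is the oriented swap process of Angel, Holroyd and Romik [2]. Its sorting time is asymptotic to $2n$, with Tracy–Widom fluctuations of order $n^{1/3}$ [6]. For $q>0$ it is the biased card shuffle, also studied as a model of noisy sorting [13]. The order of its worst-case mixing time was found in [3]. Labbé and Lacoin [19] proved cutoff at $2n/(1-q)$, and Zhang [23] obtained a Tracy–Widom profile, following work of Bufetov and Nejjar [7] on binary arrays. These results concern the slowest input. Defant [10] describes macroscopic limit shapes of arrays that are partially sorted by error-free adjacent comparisons. Such limits do not determine the sorting time, which a single entry can change by order $n$.

For $q=0$, a binary array evolves as an envelope of step profiles [22], and our estimate for a fixed input follows quickly from known tail bounds. For $q>0$ there is no exact envelope formula, although one emerges in the scaling limit [1]. We use an inequality instead. Its ingredients are the Hecke algebra description of the dynamics (see [7]), Gärtner's exponential transform [12], and Jones's probabilistic reading of the Burau representation [17].

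Section 2 describes the test and Section 3 states the results. Section 4 contains estimates for binary arrays. Section 5 treats a fixed input and Section 6 treats iid data. Examples are in Section 7, and Section 8 discusses limitations and open questions.

## 2 The Test Procedure

Fix $q\in[0,1)$. The value $q=0$ corresponds to reliable comparisons. For distinct observations the procedure is as follows.

**1. Ranks:** Let $\sigma(i)$ be the rank of $X_i$, so that $\sigma$ is a permutation of $\{1,\dots,n\}$.

**2. Random bubble sort:** Start from $\sigma_0=\sigma$. Each pair of adjacent positions carries independent Poisson clocks of rates $1$ and $q$. The first puts the two entries in increasing order and the second puts them in decreasing order. A comparison is therefore wrong with probability $q/(1+q)$. Write $\sigma_t$ for the array at time $t$.

**3. Sorting time:** With $\operatorname{disp}(\sigma)=\max_i|\sigma(i)-i|$, record

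$$T_n=\inf\{t\ge0:\operatorname{disp}(\sigma_t)\le D_n\},\qquad D_n=\begin{cases}0&\text{if }q=0,\\(\log n)^2&\text{if }q>0.\end{cases}$$

**4. Sorting time statistic:** Compute

$$\hat S_n=A_n\,\frac{(1-q)T_n-n}{\sqrt n}-B_n,$$

where

$$A_n=\sqrt{2\log\log n},\qquad B_n=2\log\log n+\tfrac12\log\log\log n-\tfrac12\log\pi .$$

**5. Test conclusion:** Reject $H_0$ for large $\hat S_n$. The asymptotic $p$-value is $1-\exp(-e^{-\hat S_n})$.

Equivalently, we run the algorithm up to the critical time and reject if it has not finished. Under $H_0$ the permutation $\sigma$ is uniform and independent of the order statistics. Hence $T_n$ is distribution-free for every $n$. It is also independent of the KS statistic, so the two are easily combined when the null hypothesis specifies a distribution.

## 3 Main Results

Throughout, $q\in[0,1)$ is fixed, and $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

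The stationary law of $\sigma_t$ is the Mallows measure $\mu$, which gives a permutation with $s$ inversions a weight proportional to $q^s$. For $q=0$ it is the point mass at the sorted array. Let $d_\sigma(t)$ be the total variation distance between $\mu$ and the law of $\sigma_t$ started from $\sigma$. Put

$$t_{\rm mix}(\sigma,\varepsilon)=\inf\{t:d_\sigma(t)\le\varepsilon\}.$$

Cutting the array after position $i$ and the values after rank $k$ produces a $2\times2$ table. Its discordant cells are

$$a(i,k)=\#\{j\le i:\sigma(j)>k\},\qquad b(i,k)=\#\{j>i:\sigma(j)\le k\}.$$

Note that $a(i,k)-b(i,k)=i-k$. We define

$$L(\sigma)=\max\Big\{\sqrt{a(i,k)}+\sqrt{b(i,k)}\ :\ a(i,k)\ge1,\ b(i,k)\ge1\Big\},$$

with $L=0$ for the sorted array. Our first result holds for every input and is proved in Section 5.

**Theorem 3.1.** *There is a constant $C=C(q)$ such that, for all $n\ge2$ and all permutations $\sigma$ of $\{1,\dots,n\}$,*

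$$d_\sigma(t)\ge1-1/n\quad\text{if}\quad\sqrt{(1-q)t}\le L(\sigma)-C\sqrt{\log n},$$

$$d_\sigma(t)\le 1/n\quad\text{if}\quad\sqrt{(1-q)t}\ge L(\sigma)+C\sqrt{\log n}.$$

Let $D=\operatorname{disp}(\sigma)\ge 1$. A maximally displaced entry gives a table with $a\vee b\ge D$ and $a\wedge b\ge1$. Conversely, $a\wedge b\ge1$ forces $|i-k|<D$, and hence $a,b\le2D$. Therefore

$$\operatorname{disp}(\sigma)\le L(\sigma)^2\le8\operatorname{disp}(\sigma).\tag{3.1}$$

So along any sequence of inputs with $\operatorname{disp}(\sigma)/\log n\to\infty$, there is cutoff at time $L(\sigma)^2/(1-q)$. The order of the error cannot be improved in general: for $q=0$ the input $(2,1,4,3,\dots)$ has $L=2$ and needs time about $\log n$.

For iid data this error is larger than the fluctuations of $L$, so a finer analysis is needed. Let $Q(u,k)$ be the number of ranks at most $k$ among the last $u$ positions, and set

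$$H_n=\max_{\sqrt n\le k\le n-\sqrt n}\frac{Q(k,k)-k^2/n}{s_k},\qquad s_k=\frac{k(n-k)}{n^{3/2}}.$$

Under $H_0$ the count $Q(k,k)$ has mean $k^2/n$ and variance $s_k^2\,n/(n-1)$. The next two theorems are proved in Section 6.

**Theorem 3.2.** *Assume $H_0$ and fix $\varepsilon\in(0,1)$. Let $\theta_n$ be either $T_n$ or $t_{\rm mix}(\sigma,\varepsilon)$. With probability tending to one,*

$$\big|(1-q)\theta_n-n-\sqrt n\,H_n\big|\le\frac{C\sqrt n}{\log\log n}.$$

**Theorem 3.3.** *In the setting of Theorem 3.2, fix $y\in\mathbb R$ and let*

$$t_n(y)=\frac1{1-q}\Big(n+\sqrt n\,\frac{B_n+y}{A_n}\Big).$$

*Then $\mathbb P(\theta_n\le t_n(y))\to\exp(-e^{-y})$. Moreover, for the chain started from the uniform distribution, the total variation distance to $\mu$ at time $t_n(y)$ converges to $1-\exp(-e^{-y})$.*

In particular, the test of Section 2 has the correct asymptotic level.

## 4 Binary Arrays

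In this section we estimate how long the algorithm takes to separate the ranks above a threshold $k$ from the others. From now on we write

$$\tau=(1-q)t,\qquad g(x,m)=x^2+xm^{1/6},\qquad \varphi(z)=\begin{cases}1&\text{if }z<0,\\ q^{z+1}&\text{if }z\ge0.\end{cases}$$

Put $\eta_t(j)=\mathbf 1\{\sigma_t(j)>k\}$ and define the heights $N_t(j)=\sum_{l\le j}\eta_t(l)$, so that $N_0(i)=a(i,k)$. The ones perform an exclusion process, jumping right at rate $1$ and left at rate $q$.

A correct comparison at $(j,j+1)$ replaces $N(j)$ by $\max\{N(j-1),N(j+1)-1\}$. A wrong one replaces it by $\min\{N(j-1)+1,N(j+1)\}$. Both rules are nondecreasing in the neighbouring heights. Hence, under common clocks, an inequality between two height functions persists on an interval as long as it holds at the endpoints. We call this *monotonicity*.

Reversing both the positions and the values preserves the dynamics, the measure $\mu$ and the uniform distribution. It sends $(i,k)$ to $(n-i,n-k)$ and interchanges $a$ and $b$. We call this *reflection*.

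### 4.1 The step input

Run the exclusion process on $\mathbb Z$ with ones initially at the sites $\le i$. Let $J_t(i,k)$ be the number of ones strictly to the right of $k$ at time $t$. Let $G(a,b)$ be the squared operator norm of an $a\times b$ matrix of independent standard complex Gaussians. We use two published results.

First, let $k\ge i$. There is a random set $\mathcal X\subset\{0,1,\dots\}$, the discrete Laguerre ensemble with parameters $\tau$ and $k-i+1$, whose minimum $M$ satisfies

$$\mathbb P(M\ge s)=\mathbb P\big(G(s,s+k-i)\le\tau\big),\qquad s=1,2,\dots,\tag{4.1}$$

and for which, if $q>0$ and $\zeta>0$,

$$\mathbb E\prod_{l\ge0}\frac1{1+\zeta q^{J_t(i,k)+l}}=\mathbb E\prod_{z\in\mathcal X}\frac1{1+\zeta q^z}.\tag{4.2}$$

These are Theorem 3.7 and the main identity of Borodin and Olshanski [5]. The first index of the product on the left is fixed by the case $t=0$; shifting it would only affect constants below. If $q=0$, then $J_t(i,k)$ has the law of $M$ [16].

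Second, let $m=a\wedge b$, $m'=a\vee b$, $s=\sqrt a+\sqrt b$ and $0<\epsilon\le1$. Ledoux and Rider [21, Theorem 2] prove that

$$\mathbb P\big(G(a,b)\ge s^2(1+\epsilon)\big)\le C\exp\Big(-c\sqrt{mm'}\,\epsilon^{3/2}\big(\epsilon^{-1/2}\wedge(m'/m)^{1/4}\big)\Big),$$

$$\mathbb P\big(G(a,b)\le s^2(1-\epsilon)\big)\le C\exp\Big(-c\,mm'\epsilon^{3}\big(\epsilon^{-1}\wedge(m'/m)^{1/2}\big)\Big).$$

Taking $\epsilon=x/s$ gives $\mathbb P(|\sqrt G-s|\ge x)\le C\exp(-cxm^{1/6})$ for $x\le s$. In particular, the median of $\sqrt G$ is within a constant of $s$. Gaussian concentration of the operator norm then gives the bound $Ce^{-cx^2}$ for all $x$. Since $xm^{1/6}\le x^2$ for $x>s$, we obtain

$$\mathbb P\big(|\sqrt{G(a,b)}-\sqrt a-\sqrt b|\ge x\big)\le Ce^{-cg(x,\,a\wedge b)},\qquad x\ge0.\tag{4.3}$$

**Lemma 4.1.** *Let $a,b\ge1$ be integers with $a-b=i-k$. Let $m=a\wedge b$ and $x\ge0$.*

*(i) If $\sqrt\tau\ge\sqrt a+\sqrt b+x$, then $\mathbb E\,\varphi(J_t(i,k)-a)\le Ce^{-cg(x,m)}$.*

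*(ii) If $r$ is an integer with $1\le r\le m/4$ and $\sqrt\tau\le\sqrt a+\sqrt b-4r/\sqrt m-x$, then*

$$\mathbb P(J_t(i,k)\ge a-r)\le Cq^r+Ce^{-cg(x,m)}.$$

*Proof.* Exchanging zeros with ones and left with right shows that $J_t(i,k)-a$ has the law of $J_t(k,i)-b$. We may thus assume $k\ge i$. Write $J=J_t(i,k)$.

Suppose that $q>0$ and put $\Gamma(z)=\prod_{l\ge0}(1+q^{z+l})^{-1}$. This function is increasing, and $\varphi/2\le1-\Gamma\le C\varphi$. The points of $\mathcal X$ are distinct integers, so (4.2) with $\zeta=q^{-s}$ gives

$$\mathbb E\,\Gamma(M-s)\le\mathbb E\,\Gamma(J-s)\le\mathbb E\,(1+q^{M-s})^{-1}.$$

The first inequality with $s=a$, together with (4.1), yields for every integer $r\ge0$

$$\mathbb E\,\varphi(J-a)\le C\,\mathbb E\,\varphi(M-a)\le Cq^{r+1}+C\,\mathbb P\big(G(a+r,b+r)>\tau\big).$$

The second inequality with $s=a-r$ yields, for $r$ as in (ii),

$$\mathbb P(J\ge a-r)\le Cq^r+C\,\mathbb P\big(G(a-2r,b-2r)\le\tau\big).$$

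Both bounds also hold for $q=0$, where $J$ has the law of $M$.

For (i), take $r=\lfloor x\sqrt m/2+x^2/16\rfloor$. Then $\sqrt{a+r}+\sqrt{b+r}\le\sqrt a+\sqrt b+x/2$, and (4.3) applies. For (ii), use $\sqrt{a-2r}+\sqrt{b-2r}\ge\sqrt a+\sqrt b-4r/\sqrt m$ and $m-2r\ge m/2$ in (4.3). ∎

### 4.2 A general input

Let $\mathcal D_k=\{i:\sigma(i)>k\ge\sigma(i+1)\}$ be the set of *descents* of $\eta_0$. At a descent we have $a(i,k)\ge1$ and $b(i,k)\ge1$. Different descents have different values of $b(i,k)$.

**Lemma 4.2.** *For $0\le j\le k$,*

$$\mathbb P\big(N_t(j)\ge1\big)\le\frac1{1-q}\Big(q^{k-j+1}+\sum_{i\in\mathcal D_k}\mathbb E\,\varphi\big(J_t(i,k)-a(i,k)\big)\Big).$$

*Proof.* Pad $\eta_0$ with $R\ge1$ zeros on the left and $R$ ones on the right, and run the dynamics on $I=\{1-R,\dots,n+R\}$. The padded heights always satisfy $N(0)\ge0$ and $N(n)\ge n-k$. By monotonicity they dominate the original heights. It suffices to treat the padded array and let $R\to\infty$.

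*Step 1: wiring diagrams.* Let $\mathsf K_p$ be the Markov kernel that exchanges the entries at $p$ and $p+1$, with probability $1$ if they are $(1,0)$ and with probability $q$ if they are $(0,1)$. The generator of the process is $\sum_p(\mathsf K_p-1)$. These kernels satisfy the Hecke relations, namely the braid relations and $\mathsf K_p^2=(1-q)\mathsf K_p+q$; see [7, Section 5].

Picture a permutation $w$ of $I$ as a set of wires, with wire $l$ running from position $l$ to position $w(l)$. Realize $w$ by adjacent crossings so that no two wires cross twice, and let $\mathsf K_w$ be the product of the corresponding kernels. By the braid relations it does not depend on the realization.

Let $w'$ be $w$ followed by a crossing at $(p,p+1)$. Then $\mathsf K_w\mathsf K_p=\mathsf K_{w'}$ if the two wires involved have not crossed in $w$. Otherwise $\mathsf K_w\mathsf K_p=q\mathsf K_{w'}+(1-q)\mathsf K_w$. So the transition kernel at time $t$ equals $\mathbb E\,\mathsf K_{w_t}$, where $w_0$ is the identity and neighbouring wires cross at rate $1$ and uncross at rate $q$. Put

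$$J_w(i,j)=\#\{l\le i:w(l)>j\}.$$

Under $w_t$ the wires $l\le i$ perform the exclusion process on $I$ from a step. Hence $J_{w_t}(i,k)$ converges in law to $J_t(i,k)$ as $R\to\infty$.

*Step 2: a single one.* Fix $w$ and apply $\mathsf K_w$ to an array with a single one, at position $l$. We claim that

$$\mathbb P(\text{the one ends at a position}\le j)=q^{J_w(l,j)}\,\mathbf 1\{w(l)\le j\}.\tag{4.4}$$

Realize $w$ in three stages. First put the wires $<l$ in their final relative order, and do the same for the wires $>l$. This does not move the one.

Next move wire $l$ to the left across the $s$ wires $l'<l$ with $w(l')>w(l)$. The one follows until its first failed jump and then stays put. It makes at least $u$ steps with probability $q^u\mathbf 1\{u\le s\}$.

Finally merge the wires $\le l$ with the wires $>l$. The one now sits on a wire of the first group. Such wires only move right in this stage, so the one follows its wire. It ends at a position $\le j$ exactly when this wire is not among the $J_w(l,j)$ rightmost wires of the group. This means that it made at least $J_w(l,j)$ steps in the second stage. Since $J_w(l,j)\le s$ is equivalent to $w(l)\le j$, we obtain (4.4).

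*Step 3: many ones.* Let $q>0$, and put $Z(p)=q^{-N(p)}$ and $\nabla(p)=Z(p)-Z(p-1)$. Checking the four possible pairs of entries shows that, in expectation, $\mathsf K_p$ acts by

$$\big(\nabla(p),\nabla(p+1)\big)\mapsto\big(q\nabla(p+1),\ \nabla(p)+(1-q)\nabla(p+1)\big).\tag{4.5}$$

The distribution of a single one evolves by the same linear rule. Initially $\nabla(l)=(1-q)q^{-N_0(l)}\eta_0(l)$. So by (4.4), the heights $N'$ after applying $\mathsf K_w$ satisfy

$$\mathbb E\,q^{-N'(j)}-1=(1-q)\sum_{l:\ \eta_0(l)=1,\ w(l)\le j}q^{e(l)},\qquad e(l)=J_w(l,j)-N_0(l).$$

Along a run of ones we have $e(l)-e(l-1)=-\mathbf 1\{w(l)\le j\}$. The exponents contributed by a run that ends at $i$ are therefore distinct integers $\ge e(i)$. The run thus contributes at most $q^{e(i)}$ to the right side. Each run ends at a descent or at $n+R$, and $e(n+R)=k-j$.

Markov's inequality bounds $\mathbb P(N'(j)\ge1)$ by $q/(1-q)$ times the last display. This gives

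$$\mathbb P\big(N'(j)\ge1\big)\le\frac1{1-q}\Big(q^{k-j+1}+\sum_{i\in\mathcal D_k}\varphi(e(i))\Big),$$

the bound being trivial if some $e(i)$ is negative. For fixed $w$ both sides are continuous in $q$, so it also holds for $q=0$. Finally, use that $J_w(i,j)\ge J_w(i,k)$ and that $\varphi$ is nonincreasing. Average over $w=w_t$ and let $R\to\infty$. ∎

For an integer $\Delta\ge0$, call the threshold $k$ *$\Delta$-settled* if all positions $\le k-\Delta$ hold zeros and all positions $>k+\Delta$ hold ones. Lemma 4.2, its reflection and Lemma 4.1(i) give the following.

**Proposition 4.3.** *Let $\sqrt\tau\ge L(\sigma)$. Put $x_{ik}=\sqrt\tau-\sqrt{a(i,k)}-\sqrt{b(i,k)}$ and $m_{ik}=a(i,k)\wedge b(i,k)$. Then*

$$\mathbb P(k\text{ is not }\Delta\text{-settled at time }t)\le Cq^{\Delta+1}+C\sum_{i\in\mathcal D_k}e^{-cg(x_{ik},m_{ik})}.$$

If all thresholds divisible by $\Delta'$ are $\Delta$-settled, then the array has displacement at most $\Delta+\Delta'$. Indeed, for such a threshold $k$, a rank in $(k,k+\Delta']$ occupies a position in $(k-\Delta,k+\Delta'+\Delta]$.

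## 5 The Sorting Time of a Fixed Array

We now prove Theorem 3.1. We first show that equilibrium is nearly sorted and that nearly sorted arrays mix quickly.

Let $\operatorname{inv}_k$ be the number of pairs in which a rank $>k$ precedes a rank $\le k$. Under $\mu$ the binary array at threshold $k$ has weight proportional to $q^{\operatorname{inv}_k}$. The number of binary arrays with $\operatorname{inv}_k=s$ is at most the number of partitions of $s$, which is subexponential in $s$. An entry displaced by $r$ forces $\operatorname{inv}_k\ge r$ for some $k$. Hence, for $r\ge1$,

$$\mu(\operatorname{inv}_k\ge r)\le Cq^{r/2},\qquad\mu(\operatorname{disp}\ge r)\le Cnq^{r/2}.\tag{5.1}$$

The next lemma uses the exponential contraction that also appears in [19].

**Lemma 5.1.** *If $\operatorname{disp}(\sigma)\le D$ and $t\ge C(D+\log n)$, then $d_\sigma(t)\le n^{-2}$.*

*Proof.* For $q=0$, use (3.1) and sum Proposition 4.3 with $\Delta=0$ over $k$.

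Let $q>0$, fix $k$, and put $Y(j)=q^{(j-k)/2-N(j)}$. Since $N(j)\ge(j-k)_+$, we have $Y(j)\ge1$. By (4.5), for $0<j<n$ the generator sends $Y(j)$ to

$$\sqrt q\,Y(j-1)-(1+q)Y(j)+\sqrt q\,Y(j+1).$$

Let $Y^\circ$ belong to the process started from the sorted array, with the same clocks. By monotonicity $Y\ge Y^\circ$, with equality at $0$ and $n$. So $V=\sum_j(Y(j)-Y^\circ(j))$ satisfies $\mathbb EV_t\le V_0\,e^{-(1-\sqrt q)^2t}$.

The initial heights agree for $|j-k|\ge D$, which gives $V_0\le nq^{-2D}$. If the two binary arrays differ, then $V\ge q^{-1}-1$. Summing over $k$, the two permutations differ at time $t$ with probability at most

$$Cn^2q^{-2D}e^{-(1-\sqrt q)^2t}.$$

By (5.1), a sample from $\mu$ has displacement at most $C\log n$ outside an event of probability $n^{-2}/3$. Applying the bound to this sample as well as to $\sigma$ proves the lemma. ∎

**Lemma 5.2.** *Let $a=a(i,k)$ and $b=b(i,k)$. Under the conditions of Lemma 4.1(ii),*

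$$d_\sigma(t)\ge1-Cq^{r/2}-Ce^{-cg(x,m)}.$$

*Proof.* The function $j\mapsto a-J_t(i,j)$ is a height function of the step process. At all times it is at most $a-(i-j)_+$, which is at most $N_0(j)$. Since $N_t(0)$ and $N_t(n)$ are constant, monotonicity gives $N_t(k)\ge a-J_t(i,k)$. Moreover, $N_t(k)\ge r$ implies $\operatorname{inv}_k\ge r$. Now compare Lemma 4.1(ii) with (5.1). ∎

*Proof of Theorem 3.1.* For the upper bound, take $\Delta=\lceil C_1\log n\rceil$ and $\sqrt\tau=L(\sigma)+C_1\sqrt{\log n}$, with $C_1$ large. By Proposition 4.3, all thresholds are $\Delta$-settled at time $t$ with probability at least $1-n^{-2}$. Lemma 5.1 and the Markov property give $d_\sigma(t+C\log n)\le2n^{-2}\le1/n$. The additional time increases $\sqrt\tau$ by at most $C\sqrt{\log n}$.

For the lower bound, choose $(i,k)$ attaining $L(\sigma)$. By reflection we may assume $a\ge b$. Take $r=\lceil C_2\log n\rceil$ with $C_2$ large, so that in particular $\mu(\operatorname{inv}_k\ge r)\le1/(2n)$.

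If $b\ge4r$, then $4r/\sqrt b\le2\sqrt r$. The claim follows from Lemma 5.2 with $x$ a large multiple of $\sqrt{\log n}$.

If $b<4r$, then $L(\sigma)\le\sqrt a+2\sqrt r$. We follow the position $P_t$ of the rightmost zero, which starts from $P_0\ge i+b=k+a$. It attempts left jumps at rate $1$ and right jumps at rate $q$, and right jumps fail only at position $n$. Let $S_t$ be the random walk formed by all attempts. Considering the last failed right jump shows that

$$P_t\ge P_0+S_t-\sup_{s\ge0}S_s.$$

We have $\mathbb P(\sup_s S_s\ge r)\le q^r$. By Bernstein's inequality, $S_t\ge-\tau-C(\sqrt{\tau\log n}+\log n)$ with probability at least $1-1/(4n)$. Hence, if $\sqrt\tau\le L(\sigma)-C\sqrt{\log n}$ with $C$ large enough, then

$$\operatorname{inv}_k\ge P_t-k\ge r$$

with probability at least $1-1/(2n)$. This gives $d_\sigma(t)\ge1-1/n$. ∎

The same estimates relate $d_\sigma$ to the sorting time. Uniformly in $\sigma$ and $t$,

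$$d_\sigma\big(t+C(\log n)^2\big)-n^{-2}\le\mathbb P_\sigma(T_n>t)\le d_\sigma(t)+o(1).\tag{5.2}$$

The first inequality follows from Lemma 5.1 and the strong Markov property at $T_n$. The second holds because $\mu(\operatorname{disp}>D_n)\to0$ by (5.1).

## 6 Analyzing the Sorting Time Statistic

This section proves Theorems 3.2 and 3.3. We first find the limit law of the maximal count. We then expand $L(\sigma)$, and finally sharpen the estimates of Section 5.

The permutation $\sigma$ is now uniform, and "whp" means with probability tending to one. Put $\ell=\log n$ and $k_n=\sqrt n\,\ell^8$. A threshold $k$ is in the *bulk* if $k_n\le k\le n-k_n$, and at the *edge* otherwise. In the bulk $s_k\ge\ell^8/2$. Write

$$\delta(u,k)=Q(u,k)-uk/n,\qquad H_n'=\max_{k\text{ in the bulk}}\delta(k,k)/s_k.$$

### 6.1 The maximal count

**Lemma 6.1.** *For every $y$, $\mathbb P(A_nH_n'-B_n\le y)\to\exp(-e^{-y})$.*

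*Proof.* Generate $\sigma$ from iid uniform variables $U_1,\dots,U_n$, listed from right to left. Let $S(u,v)=\#\{j\le u:U_j\le v\}-uv$, and let $v_k$ be the $k$th order statistic. Then

$$\delta(k,k)=S(k,v_k)-\tfrac kn\,S(n,v_k).$$

By the Komlós–Major–Tusnády theorem [18, 8], there is a coupling with a centered Gaussian process $W$ of covariance $(u\wedge u')(v\wedge v'-vv')$ such that whp

$$\max_{u\le n}\sup_v|S(u,v)-W(u,v)|\le C\ell^2.$$

For fixed $k$, the process $W_k(v)=W(k,v)-\frac knW(n,v)$ is $\sqrt{k(n-k)/n}$ times a Brownian bridge. Put $\kappa=k\wedge(n-k)$. Binomial tail bounds show that whp $|v_k-k/n|\le C\sqrt{\kappa\ell}/n$ throughout the bulk. The Gaussian tail of the oscillation of a bridge and a union bound over $k$ then give, whp,

$$|W_k(v_k)-W_k(k/n)|\le C(\kappa\ell)^{3/4}/\sqrt n\le Cs_k\,\ell^{3/4}\kappa^{-1/4}.$$

Thus whp $\delta(k,k)/s_k=W_k(k/n)/s_k+O(\ell^{-6})$, uniformly in the bulk.

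For $k\le k'$ the covariance of $W_k(k/n)$ and $W_{k'}(k'/n)$ is $k^2(n-k')^2/n^3$. The variables $W_k(k/n)/s_k$ therefore have variance one and correlations

$$\frac{k(n-k')}{k'(n-k)}=e^{-|\vartheta_k-\vartheta_{k'}|},\qquad\vartheta_k=\log\frac k{n-k}.$$

They are distributed as a stationary Ornstein–Uhlenbeck process $\xi$ sampled at the points $\vartheta_k$. These points span an interval of length $\ell(1+o(1))$ with mesh $O(n^{-1/2})$. So whp the discrete and continuous maxima differ by $O(n^{-1/5})$.

For the covariance $e^{-|s|}$, the variable

$$\sqrt{2\log T}\,\max_{[0,T]}\xi-\big(2\log T+\tfrac12\log\log T-\tfrac12\log\pi\big)$$

converges to the standard Gumbel law as $T\to\infty$; see [9] and [20, Theorem 12.3.5]. Here $\log T=\log\log n+o(1)$, which proves the lemma. ∎

In particular $H_n'/\sqrt{2\log\ell}\to1$ in probability.

### 6.2 The two-way tables

We index the tables by $(u,k)$, where $u=n-i$. Then $a=\bar a+\delta(u,k)$ and $b=\bar b+\delta(u,k)$, with means $\bar a=(n-u)(n-k)/n$ and $\bar b=uk/n$. Put $f(u,k)=\sqrt a+\sqrt b$. The tie between all thresholds comes from the identity

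$$\sqrt{\bar a}+\sqrt{\bar b}=\sqrt n-h(u,k),\qquad h(u,k)=\frac{(\sqrt u-\sqrt k)^2+(\sqrt{n-u}-\sqrt{n-k})^2}{2\sqrt n},$$

in which $h$ vanishes on the whole diagonal. Call $(u,k)$ *near* if $h(u,k)\le\ell$, and *far* otherwise.

**Lemma 6.2.** *Let $z=(\log\ell)^{1/4}$. Whp the following statements and their reflections hold simultaneously.*

*(i) Every far pair has $f(u,k)\le\sqrt n-\ell/2$.*

*(ii) Every near pair with $k$ in the bulk has $a\wedge b\ge c\ell^{16}$ and*

$$f(u,k)=\sqrt n-h(u,k)+\frac{\delta(k,k)}{2s_k}+O(1/\ell).$$

*(iii) Every near pair with $k<k_n$ has $b\le a$ and*

$$f(u,k)\le\sqrt n+Cz,\qquad f(u,k)\le\sqrt n+\sqrt b-\frac k{2\sqrt n}+1.$$

*(iv) $H_n=H_n'$ and $L(\sigma)=\sqrt n+H_n/2+O(1/\ell)$.*

*Proof.* By reflection it suffices to consider $k\le n/2$. A hypergeometric variable $Y$ with mean $\nu$ satisfies

$$\mathbb Ee^{\lambda(Y-\nu)}\le e^{\nu\lambda^2},\qquad|\lambda|\le1,\tag{6.1}$$

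by comparison with the binomial distribution [14, Theorem 4]. Hence $|Y-\nu|\le4\sqrt{\nu\ell}+8\ell$ with probability at least $1-2n^{-4}$. Whp this bound holds, for all $(u,k)$, for the three variables $a$, $b$ and $|Q(u,k)-Q(k,k)|$. It gives $f\le\sqrt n-h+C\sqrt\ell$, which proves (i).

A near pair has $|\sqrt u-\sqrt k|\le\sqrt{2\ell}\,n^{1/4}$. In the bulk this implies $|u-k|\le Ck\ell^{-7/2}$. Then $\bar b$ is comparable to $s_k^2$, and $\bar a\ge cs_k^2$. Moreover,

$$|\delta(u,k)|\le Cs_k\sqrt\ell,\qquad|\delta(u,k)-\delta(k,k)|\le C\big(s_k\ell^{-5/4}+\ell\big),$$

$$\bar a^{-1/2}+\bar b^{-1/2}=s_k^{-1}\big(1+O(\ell^{-7/2})\big).$$

Expanding the two square roots around $\bar a$ and $\bar b$ gives (ii), since the second-order terms are $O(\ell/s_k)$.

A near pair with $k<k_n$ has $u\le2k_n$. A union bound is too crude here, so we use a maximal inequality. Given the last $u$ entries, the preceding entry is at most $k$ with probability

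$$\frac{k-Q(u,k)}{n-u}=\frac kn-\frac{\delta(u,k)}{n-u}.$$

So $\delta(u,k)/(n-u)$ is a martingale in $u$, for a filtration that does not depend on $k$. In the same way, $\delta(u,k)/(n-k)$ is a martingale in $k$.

Let $r\ge0$ be an integer with $2^r\le4\ell^8$. Put $p=\lceil2^r\sqrt n\rceil$, $\lambda=2^{-r}$ and

$$\tilde\delta(u,k)=\delta(u,k)\,\frac{(n-p)^2}{(n-u)(n-k)}.$$

Apply Doob's maximal inequality to the submartingale $u\mapsto\max_{k\le p}e^{\lambda\tilde\delta(u,k)}$. Then apply Doob's $L^2$ inequality in $k$, and finally (6.1). This gives

$$\mathbb P\Big(\max_{u,k\le p}\tilde\delta(u,k)\ge2^rz\Big)\le4e^{-z}\,\mathbb Ee^{\lambda\delta(p,p)}\le4e^{4-z}.$$

There are $O(z^4)$ values of $r$, and $z^4e^{-z}\to0$. Write $u=\alpha\sqrt n$ and $k=\gamma\sqrt n$. We conclude that whp

$$\delta(u,k)\le Cz(1+\alpha+\gamma)\qquad\text{for all }u,k\le2k_n.\tag{6.2}$$

It follows that $b=\alpha\gamma+\delta(u,k)\le\big((\alpha+\gamma)/2+Cz\big)^2$. In particular $b\le C\ell^{16}\le a$. By concavity,

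$$\sqrt a=\sqrt{n-u-k+b}\le\sqrt n-(\alpha+\gamma)/2+1.$$

These two bounds prove (iii).

Finally, (6.2) gives $\delta(k,k)/s_k\le Cz$ for $\sqrt n\le k<k_n$. Since $H_n'$ is of order $z^2$, we have $H_n=H_n'$ whp. The expansion of $L(\sigma)$ now follows from (i)–(iii), taking $u=k$ for the lower bound. ∎

### 6.3 Proofs of the limit theorems

*Proof of Theorem 3.2.* Whp $\sigma$ satisfies the conclusions of Lemma 6.2 and

$$1.2\sqrt{\log\ell}\le H_n\le2\sqrt{\log\ell}.$$

Fix such a $\sigma$. All estimates below are uniform over these inputs.

For the lower bound, apply Lemma 5.2 to the table $(k,k)$ at which $H_n'$ is attained, with $r=\lceil\ell\rceil$ and $x=1/\ell$. Since $m\ge c\ell^{16}$, we have $4r/\sqrt m\le1/\ell$ and $g(x,m)\ge c\ell^{5/3}$. Therefore

$$d_\sigma(t)\to1\qquad\text{if }\sqrt\tau\le L(\sigma)-C/\ell.\tag{6.3}$$

For the upper bound, take $\sqrt\tau=L(\sigma)+1/\ell$ and $\Delta=\lceil\sqrt n/\log\ell\rceil$. We sum Proposition 4.3 only over the thresholds divisible by $\Delta$. The terms $Cq^{\Delta+1}$ contribute $o(1)$. We split the descents into three cases and abbreviate $x=x_{ik}$.

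*Case I: far pairs.* Here $x\ge\ell/2$, so the contribution is at most $Cn^2e^{-c\ell^2}=o(1)$.

*Case II: near pairs in the bulk.* Here $x\ge1/\ell$ and $a\wedge b\ge c\ell^{16}$. The contribution is at most $Cn^2\exp(-c\ell^{5/3})=o(1)$.

*Case III: near pairs at the edge.* By reflection, let $k=\gamma\sqrt n<k_n$. The first bound in Lemma 6.2(iii) gives $x\ge\frac12\sqrt{\log\ell}\ge1$. The second shows that either $\sqrt b\ge\gamma/4$ or $x\ge\gamma/4$. Since $b\ge1$, in both situations

$$g(x,b)\ge c\big(\log\ell+b^{1/6}+\gamma^{1/3}\big).$$

The descents of one threshold have distinct values of $b$. The $j$th threshold divisible by $\Delta$ has $\gamma\ge j/\log\ell$. The contribution is therefore at most

$$C\ell^{-c}\sum_{b\ge1}e^{-cb^{1/6}}\sum_{j\ge1}e^{-c(j/\log\ell)^{1/3}}\le C\ell^{-c}\log\ell=o(1).$$

Thus $\operatorname{disp}(\sigma_t)\le2\Delta$ whp, and Lemma 5.1 gives $d_\sigma(t+C\Delta)\to0$. Since $\tau\ge n$, the additional time increases $\sqrt\tau$ by at most $C/\log\ell$. Hence

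$$d_\sigma(t)\to0\qquad\text{if }\sqrt\tau\ge L(\sigma)+C/\log\ell.\tag{6.4}$$

By (6.3), (6.4), (5.2) and Lemma 6.2(iv), both choices of $\theta_n$ satisfy whp

$$\sqrt{(1-q)\theta_n}=\sqrt n+H_n/2+O(1/\log\ell).$$

Squaring completes the proof. ∎

*Proof of Theorem 3.3.* Since $A_n/\log\log n\to0$, the first statement follows from Theorem 3.2, Lemma 6.1 and Lemma 6.2(iv).

Let $\bar d_n$ be the distance in the second statement and write $t=t_n(y)$. By convexity,

$$\bar d_n\le\mathbb E\,d_\sigma(t)\le\varepsilon+\mathbb P\big(t_{\rm mix}(\sigma,\varepsilon)>t\big)$$

for every $\varepsilon\in(0,1)$. Testing with the event $\{\operatorname{disp}>D_n\}$ and using (5.1) gives $\bar d_n\ge\mathbb P(T_n>t)-o(1)$. Both probabilities converge to $1-\exp(-e^{-y})$, and $\varepsilon$ is arbitrary. ∎

## 7 Examples

### Example 1: Reversed and cut arrays

Since $a+b\le n$, every input has $L^2\le2n$. The reversed array has $L^2=2n+O(1)$, so Theorem 3.1 recovers the worst-case cutoff of [19].

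The cut array $(k+1,\dots,n,1,\dots,k)$ has $L=\sqrt k+\sqrt{n-k}$. Its mixing time is thus

$$\frac{n+2\sqrt{k(n-k)}}{1-q}+O\big(\sqrt{n\log n}\big).$$

To first order, one cut in the middle of a sorted array is as bad as reversing it. A single entry moved to the wrong end is as bad as a full shuffle.

### Example 2: Sorting by a hidden column

We revisit the first example of [4]. Let $(\tilde X_i,X_i)$ be iid standard bivariate normal pairs with correlation $0<|\rho|<1$. List them in increasing order of $|\tilde X_i|$ and observe only the second coordinates.

For $y<0$, the probability $\mathbb P(X\le y\mid|\tilde X|=s)$ is strictly increasing in $s$. So for $0<v<1/2$, the ratio $Q(\lfloor vn\rfloor,\lfloor vn\rfloor)/n$ converges in probability to some $\omega>v^2$. Therefore

$$L(\sigma)/\sqrt n\ge\sqrt{1-2v+\omega}+\sqrt\omega+o_{\mathbb P}(1),$$

and the constant on the right exceeds $1$. By Theorem 3.1 and (5.2), the test is consistent for every such $\rho$, without any choice of level.

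### Example 3: A few misplaced observations

Take an iid sample and move its $p$ smallest values to the end, where $p/\log\log n\to\infty$ and $p=o(\sqrt n)$.

The KS statistic does not change, and the number of runs about the median changes by $O(p)$. By the formula for the empirical curve in [4, Section 4], the bubble sort statistic changes by $O(p/\sqrt n)$. None of these tests has asymptotic power above its level, for any fixed $\beta$.

The table with $u=k=p$ has $a=n-p$ and $b=p$. Lemma 5.2 with $r=\lfloor p/8\rfloor$ and $x=\sqrt p/4$ shows that $d_\sigma(t)\to1$ for $\sqrt\tau\le\sqrt{n-p}+\sqrt p/4$. The critical time of our test has $\sqrt\tau=\sqrt n+O(\sqrt{\log\log n})$. By (5.2), the sorting time test rejects with probability tending to one.

## 8 Discussion and Concluding Remarks

Random bubble sort behaves differently on iid data than on its worst input. Its running time is halved, and its fluctuations are of order $\sqrt{n/\log\log n}$ rather than $n^{1/3}$. They come from the sample rather than from the clocks, and the Gumbel law replaces the Tracy–Widom law. At this precision, errors in the comparisons only change the unit of time. Example 3 gives a setting in which an inefficient algorithm is statistically useful, as suspected in [4].

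The test has limitations. It is one-sided, since it flags data that are harder to sort than a random sample. To detect an increasing trend, it should also be applied to the reversed sequence. We make no claim about its power against short-range serial dependence. Convergence in laws of Darling–Erdős type is very slow, so in practice critical values should be simulated from uniform permutations.

Two questions remain open. The first concerns the cutoff window for a fixed typical input. The proof suggests that the decisive table has $a\wedge b=n^{V+o(1)}$ with $V$ uniform on $(0,1)$. We therefore expect a window of size $n^{1/2-V/6+o(1)}$, with a random exponent between $1/3$ and $1/2$, but we have not proved this. The second question is what happens when $q\to1$ with $n$, so that the comparisons become almost uninformative.
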